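# How Much Can Memory Replay Hurt?

Claude

*Autonomous unpublished manuscript*

## Abstract

A replay buffer can be too small, and it can also be too large. Liu and Zou (2017) found both effects in an ODE model of a one-dimensional game with no noise and no model mismatch. We ask how large these effects can be on an arbitrary stream of linear features, and answer up to universal constants. Let $\kappa\le1$ be the minibatch size times the step size. For learning times no shorter than the larger buffer, the worst-case ratio between memory sizes $N<M$ has order

$$1+\frac{\kappa^2(M-N)^3}{M\sqrt{1+\kappa N}},$$

in both directions. In particular, doubling a large buffer can slow learning by a factor of order $(\kappa N)^{3/2}$, and by no more. The symmetry comes from a general reciprocity theorem: if one replay rule with bounded memory gains a factor $R$ over another somewhere, it loses a factor of order $R$ elsewhere. We also show that the worst-case cost of prioritized replay is $\Theta(N)$, and that Liu and Zou's adaptive memory rule can be much slower than any given fixed size.

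## 1 Introduction

An agent with experience replay (ER) stores its most recent transitions and trains on random samples of them (Lin, 1992; Mnih et al., 2015). Prioritized replay (pER) tilts the sampling toward transitions with large TD error (Schaul et al., 2015). Both require a choice of memory size.

Liu and Zou (2017) studied this choice through an ODE. In their game LineSearch, performance is not monotone in the memory size, and prioritization sometimes hurts. These findings led them to an adaptive memory algorithm, aER. What makes the example striking is that every stored transition is exactly correct and stays correct. Extra memory hurts even though nothing in it is out of date.

How much can correct memories hurt? One might expect them to help a great deal on some problems and to cost only a modest factor on others. We show that the worst-case cost is as large as the best-case benefit, and we determine both.

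**Contributions.** We find the worst-case ratio of learning times for every pair of memory sizes, up to universal constants (Theorem 1). The upper bound is independent of the dimension and makes no statistical assumption on the stream. We prove a reciprocity theorem that turns any advantage of one replay rule over another into a disadvantage of the same order (Theorem 2). We then obtain the sharp worst-case effect of prioritization (Theorem 3), an extension to nonzero discount factors (Theorem 4), and a lower bound for aER (Theorem 5).

**Related works.** The effects of buffer size and prioritization have been measured by Zhang and Sutton (2017), Fedus et al. (2020) and Panahi et al. (2024). Convergence guarantees for replay are known for Markovian data and tabular problems (Nagaraj et al., 2020; Szlak and Shamir, 2021; Lim and Lee, 2024). In continual linear regression, replaying more samples can provably increase forgetting or error (Mahdaviyeh et al., 2025; He et al., 2026). To our knowledge, no earlier result determines how far apart two memory sizes can be on the same stream.

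The closest mathematics is in adaptive control. Chitour et al. (2020) determine, in fixed dimension, the order of the worst decay rate of $\dot e=-S(t)e$ over a class of persistently exciting $S$. Their result concerns the slowest member of a class, while ours compares two learners on each stream. Our reciprocity proof uses the classical fact that slowly turning projections carry a vector along almost without loss. This is the Zeno effect (Misra and Sudarshan, 1977), which also appears in the forgetting examples of Evron et al. (2022).

## 2 A Dynamical System Model for Arbitrary Streams

The agent has a linear action-value function $Q(x,a;\theta)=\phi(x,a)^\top\theta$. Except in Theorem 4, the discount factor is zero and the rewards are $\phi^\top\theta^*$.

A *stream* is a sequence of features $(\phi_s)_{s\in\mathbb Z}$ in $\mathbb R^d$ with $|\phi_s|\le1$. All agents being compared receive the same stream. A bounded stretch of LineSearch with a constant greedy action has this form, with $\phi_s$ proportional to $(x_s+a_s,1)$.

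Let $m$ be the minibatch size and $\alpha$ the step size. We assume throughout that $\kappa=m\alpha\le1$. With memory size $N$, the error $e=\theta-\theta^*$ obeys

$$\dot e(t)=-H_N(t)e(t),\qquad H_N(t)=\frac\kappa N\sum_{t-N<s\le t}\phi_s\phi_s^\top. \tag{1}$$

This is the replay ODE of Liu and Zou, with the integral over the window written as a sum over stored transitions. The case $N=1$ is online learning. For pER with exponent $\beta>0$, the weights $1/N$ are replaced by probabilities proportional to $|\phi_s^\top e(t)|^\beta$. The velocity is zero if all these errors vanish.

The norm $|e(t)|$ never increases. The *learning time* $\tau_N\in(0,\infty]$ is the least $T$ such that every solution of (1) satisfies $|e(t+T)|\le|e(t)|/2$ for all $t$.

We call a zero feature a *blank*. An *episode* is a finite list of features, surrounded by blanks. The *progress* of a solution on an episode is

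$$P=|e(-\infty)|^2-|e(\infty)|^2=2\mathcal L,\qquad \mathcal L=\int e^\top H_Ne\,dt. \tag{2}$$

So an agent learns exactly as much as the loss $\mathcal L$ that it registers on its buffer. When an episode is repeated, the copies are separated by enough blanks to clear the buffer. The *number of passes* that a rule needs is the least number of copies that halves the norm of every initial error.

The letters $c$ and $C$ denote positive universal constants.

## 3 Analysis of Memory Effects in the Worst Case

**Effects of memory size.** For $N<M$, put

$$D=M-N,\qquad h=h_N=\frac{\sqrt{1+\kappa N}}{\kappa},\qquad \rho=1+\frac{\kappa D^3}{Mh}.$$

We do not distinguish learning times that are too short to fill the larger buffer. Write $\bar\tau_N=\max\{\tau_N,M\}$ and $\bar\tau_M=\max\{\tau_M,M\}$.

**Theorem 1.** *Let $1\le N<M$.*

*(a) On every stream, $\bar\tau_M\le C\rho\,\bar\tau_N$ and $\bar\tau_N\le C\rho\,\bar\tau_M$.*

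*(b) There is a periodic stream with $\bar\tau_M\ge c\rho\,\bar\tau_N$, and another with $\bar\tau_N\ge c\rho\,\bar\tau_M$. These learning times are finite, and the dimension is at most $3+\sqrt{\kappa N}$.*

| Change of memory | Worst slowdown, and best speedup |
|---|---|
| From online learning to size $M$ | $\Theta(1+(\kappa M)^2)$ |
| From $N$ to $2N$ | $\Theta(1+(\kappa N)^{3/2})$ |
| From $N$ to $N+D$ | Bounded exactly when $D=O(h)$ |

Thus the memory size never decides whether learning is uniformly exponential. The speed, however, is very sensitive to it. When $\kappa N\ge1$, only changes of $O(\sqrt{N/\kappa})$ transitions are always harmless. A periodic stream comes from a deterministic cyclic environment with fixed rewards, so no changing task is involved.

The formula has a simple interpretation. A run of $b$ similar transitions has weight $\kappa b/N$, so it is fitted within $b$ steps once $\kappa b^2/N\approx1$. This makes $h$ the reaction time of the buffer. A suitable stream can move the size-$N$ agent a unit distance in $D$ steps, while the agent registers a loss of only about $h/D$. The size-$M$ agent still holds transitions from both before and after this move, and registers about $\kappa D^2/M$. The ratio is $\rho-1$. Appendices A and C give the proofs.

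**Reciprocity of help and harm.** The argument above explains how memory helps. That it can hurt equally is a general fact.

Let $\Phi^E(e)$ be the error that a replay rule produces from $e$ on an episode $E$. Call the rule *forgetful* if it has the following properties.

- **(R1)** For some integer $k_0$, the rule is back in its initial internal state after any list that ends in $k_0$ blanks and has length divisible by $k_0$. Hence the maps of suitably padded episodes compose.
- **(R2)** $|\Phi^E(e)|\le|e|$, and $\Phi^E(\lambda e)=\lambda\Phi^E(e)$ for real $\lambda$.
- **(R3)** If $O:\mathbb R^d\to\mathbb R^{d'}$ is a linear isometry and $z$ is orthogonal to its range, then $\Phi^{OE}(Oe+z)=O\Phi^E(e)+z$.
- **(R4)** If $E$ consists of the single feature $1\in\mathbb R$, then $|\Phi^E(1)|<1$.

ER and pER are forgetful for every memory size.

**Theorem 2.** *Let $\mathsf A$ and $\mathsf B$ be forgetful rules, and let $R\ge100$. Suppose that on some episode in $\mathbb R^d$, $d\ge2$, and from some unit error at which both maps are continuous, their progress satisfies $P_{\mathsf B}\ge RP_{\mathsf A}$ and $P_{\mathsf B}>0$.*

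*(a) There is an episode in $\mathbb R^d$ on which $\mathsf B$ needs one pass and $\mathsf A$ needs more than $R/100$.*

*(b) There is an episode in $\mathbb R^{d+1}$ on which $\mathsf A$ needs one pass and $\mathsf B$ needs more than $R/100$.*

*In both cases there is a unit error from which the slow rule makes progress at most $60j/R$ in $j$ passes, for all $1\le j\le R/100$.*

The proof in Appendix B turns the advantage of $\mathsf B$ into a contraction that $\mathsf A$ barely notices. Slowly rotating this contraction carries the error of $\mathsf B$ into a new direction and leaves the error of $\mathsf A$ behind. The stream then teaches the direction that only $\mathsf A$ still occupies.

**Cost of prioritized replay.** In LineSearch, prioritization hurts mainly when the memory is small. Its worst-case cost grows linearly with the memory.

**Theorem 3.** *Let $\beta>0$, and give ER and pER the same memory size $N$. On every episode, their numbers of passes are within a factor $CN$. For $N\ge200$, there is an episode in $\mathbb R^3$ on which ER needs one pass and pER needs at least $cN$. There is also an episode in $\mathbb R^2$ with the roles reversed.*

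**Nonzero discount factor.** Suppose that the Bellman equation holds exactly at $\theta^*$ along the stream. TD evaluation with discount $\gamma<1$ then follows

$$\dot e=-\frac\kappa N\sum_{t-N<s\le t}\phi_s(\phi_s-\gamma\phi_{s+1})^\top e. \tag{3}$$

Progress is again the decrease in $|e|^2$.

**Theorem 4.** *Let $\kappa\le(1-\gamma)/5$. On every episode and from every initial error, the progress under (3) and under (1) are within a factor $18/(1-\gamma)$. Under (3), the worst-case ratio between the numbers of passes for sizes $N$ and $M$ lies between $c(1-\gamma)^2\rho$ and $C(1-\gamma)^{-2}\rho$, in either direction.*

Theorems 3 and 4 are proved in Appendices D and E.

## 4 Limits of Adaptive Memory Size

**Algorithm description.** Every $k$ steps, aER sums the absolute TD errors of its $n_{\rm old}$ oldest transitions. It compares this sum with the sum for the same transitions $k$ steps earlier. If the sum has increased, or if the capacity is $k$, the capacity grows by $k$. Otherwise it shrinks by $k$, and the $k$ oldest transitions are deleted.

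We run this rule on the ODE, starting from capacity $k$. We take $1\le n_{\rm old}\le k$, so that the test is defined at every capacity. We also impose a storage limit $M$, a multiple of $k$, at which a shrink is forced.

**Worst-case performance.** Liu and Zou report gains from aER on four tasks. In the worst case, it can lose the same order as a buffer that always stays at the storage limit.

**Theorem 5.** *Fix $N$, $k$ and $\kappa$. For every sufficiently large storage limit $M$, there is an episode on which ER with size $N$ needs one pass, while aER needs at least $c(\kappa M)^2/\sqrt{1+\kappa N}$ passes.*

The proof in Appendix F first shows that aER can gain this factor, and then applies Theorem 2.

## 5 Discussion

The non-monotonicity in LineSearch is one instance of a general law. Among forgetful rules, every large gain comes with a loss of the same order on another problem. For uniform replay, that order is $\rho$.

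These results concern the ODE, on streams that do not react to the agent. The extremal streams are adversarial and may have very long periods, so the theorems do not say how often large slowdowns occur in practice. The comparison with online learning is sharp already in dimension three. Our example for doubling the buffer uses dimension of order $\sqrt{\kappa N}$, and we do not know the right exponent in fixed dimension.

## A Upper bound for uniform replay

### A.1 Comparison on an episode

**Lemma 1.** *Let $\dot e=-Ae$ and $\dot f=-Bf$ have the same initial value. Assume that $A(t)$ and $B(t)$ are symmetric positive semidefinite and vanish outside a bounded interval. Suppose that*

$$\int e^\top Be\le K\int e^\top Ae\qquad\text{and}\qquad\int f^\top Af\le K\int f^\top Bf.$$

*Then the progress of $e$ and that of $f$ are within a factor $4K$.*

*Proof.* Put $\mathcal L_e=\int e^\top Ae$ and $\mathcal L_f=\int f^\top Bf$. By Cauchy–Schwarz,

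$$0\le\tfrac12|e(\infty)-f(\infty)|^2=-\mathcal L_e-\mathcal L_f+\int(e^\top Bf+f^\top Ae)\le-\mathcal L_e-\mathcal L_f+2\sqrt{K\mathcal L_e\mathcal L_f}.$$

So each loss is at most $4K$ times the other. ∎

For a path $e$ on an episode, define its kinetic energy and its error at age $a$ by

$$W=\int|\dot e|^2dt,\qquad F(a)=\Big(\kappa\sum_s\big(\phi_s^\top e(s+a)\big)^2\Big)^{1/2}.$$

For every memory size $L$,

$$\int e^\top H_Le\,dt=\frac1L\int_0^LF(a)^2da. \tag{4}$$

If $b$ is an integer with $|a-a'|\le b$, the triangle and Cauchy–Schwarz inequalities give

$$|F(a)-F(a')|^2\le\kappa\sum_s|e(s+a)-e(s+a')|^2\le\kappa b^2W. \tag{5}$$

**Lemma 2.** *A solution of (1) on an episode satisfies $W\le7\mathcal L/h_N$.*

*Proof.* Since $H_N^2\preceq\kappa H_N$, we have $W\le\kappa\mathcal L$. This settles the case $\kappa N\le2$, so assume $\kappa N>2$.

The function $q=e^\top H_Ne$ has derivative $-2|\dot e|^2$ between integer times. At each integer, one transition enters the buffer and one leaves. As $q$ vanishes at both ends, summing its jumps gives

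$$2W=\frac{F(0)^2-F(N)^2}{N}.$$

Let $b=\lfloor\sqrt{N/(2\kappa)}\rfloor$. Then $1\le b\le N$ and $h_N\le2\sqrt3\,b$. By (4), some $a\in[0,b]$ has $F(a)^2\le N\mathcal L/b$. By (5),

$$W\le\frac{F(0)^2}{2N}\le\frac{\mathcal L}b+\frac{\kappa b^2}NW\le\frac{\mathcal L}b+\frac W2.$$

Hence $W\le2\mathcal L/b\le7\mathcal L/h_N$. ∎

**Lemma 3.** *On every episode and from every initial error, $P_N$ and $P_M$ are within a factor $448\rho$.*

*Proof.* We verify the hypotheses of Lemma 1 with $K=112\rho$.

Suppose $D\le N$. Then $H_N\preceq2H_M$, which gives one hypothesis. For the other, take the size-$N$ solution. For $a\in[N,M]$, (5) gives $F(a)^2\le2F(a-D)^2+2\kappa D^2W$. By (4) and Lemma 2,

$$\int e^\top H_Me\le\frac{3N\mathcal L+2\kappa D^3W}M\le14\rho\,\mathcal L.$$

Suppose $D>N$, and take either solution, with its own loss $\mathcal L$. Some $a_0\in[0,M]$ has $F(a_0)^2\le\mathcal L$. We have $h_M\ge h$ and $M\le2D$. So (5) and Lemma 2 give

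$$F(a)^2\le2\mathcal L+14\kappa M^2\mathcal L/h\le112\rho\,\mathcal L\qquad(0\le a\le M).$$

Both hypotheses now follow from (4). ∎

### A.2 Passage to arbitrary streams

The next lemma bounds the loss using a trial path. For later use we allow features $\psi_s$ with arbitrary labels $y_s$, all but finitely many of them zero. Put $\eta=\kappa/N$ and consider the *labeled flow*

$$\dot x=-\eta\sum_{t-N<s\le t}(\psi_s^\top x-y_s)\psi_s. \tag{6}$$

For a family of functions $u_s(t)$, write

$$\|u\|^2=\eta\int\sum_{t-N<s\le t}u_s(t)^2dt.$$

The loss of (6) is $\mathcal L_N=\|\psi^\top x-y\|^2$.

**Lemma 4.** *Suppose that $g$ has the same initial value as $x$ and that $\dot g=\eta\sum_{t-N<s\le t}u_s\psi_s$. Let $r_s=\psi_s^\top g-y_s$. Then $\mathcal L_N\le\|u\|^2+\|r\|^2$.*

*Proof.* We complete a square, as in the $H^\infty$ analysis of LMS (Hassibi et al., 1996). With $\delta_s=\psi_s^\top x-y_s$,

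$$\frac d{dt}|x-g|^2=-2\eta\sum(\delta_s+u_s)(\delta_s-r_s)=\eta\sum\big[u_s^2+r_s^2-\delta_s^2-(\delta_s+u_s-r_s)^2\big].$$

The integral of the left side is nonnegative. ∎

We call $\|u\|^2+\|r\|^2$ the *cost* of $g$.

*Proof of Theorem 1(a).* Let $\{L,L'\}=\{N,M\}$, and assume $T=\bar\tau_{L'}<\infty$. Let $e$ be a size-$L$ solution and fix $t_0$. Put $q=e^\top H_Le$ and $\Lambda=\int_{t_0}^{t_0+4T}q$. Choose $t_1\in[t_0,t_0+T]$ and $t_2\in[t_0+3T,t_0+4T]$ with $q(t_i)\le\Lambda/T$.

Form an episode by keeping the features with $t_1-L<s\le t_2$ and blanking the others. Start both agents on it from $e(t_1)$.

Let $g$ equal $e$ on $[t_1,t_2]$ and be constant on either side. The size-$L$ buffer is unchanged on $[t_1,t_2]$, so $g$ is a trial path with zero labels and $\|u\|^2\le\Lambda$. Before $t_1$, the buffer contains kept features for at most $L$ time units, and they all belong to the buffer at $t_1$. The corresponding statement holds after $t_2$. Therefore

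$$\|r\|^2\le Lq(t_1)+\Lambda+Lq(t_2)\le3\Lambda.$$

Lemma 4 gives $P_L\le8\Lambda$ on this episode.

The size-$L'$ buffer is unchanged on $[t_1+M,t_2]$, an interval of length at least $T$. Hence $P_{L'}\ge\frac34|e(t_1)|^2$. By Lemma 3,

$$|e(t_0+4T)|^2\le|e(t_1)|^2\le4800\rho\Lambda=2400\rho\big(|e(t_0)|^2-|e(t_0+4T)|^2\big).$$

So every interval of length $4T$ divides $|e|^2$ by at least $1+1/(2400\rho)$. After $C\rho$ such intervals the norm has halved. ∎

## B Reciprocity

*Proof of Theorem 2.* Let $\mathcal S_d$ be the set of pairs of $d\times d$ matrices that are limits, uniformly on the unit ball, of pairs $(\Phi^E_{\mathsf A},\Phi^E_{\mathsf B})$. This set is closed, and its matrices have norm at most one. It is closed under products by (R1), (R2) and the estimate

$$|\Phi_2(\Phi_1e)-X_2X_1e|\le|\Phi_2(\Phi_1e)-X_2\Phi_1e|+|\Phi_1e-X_1e|.$$

The same estimate shows that $j$ passes of the approximating episodes converge to the $j$th power of the pair. It therefore suffices to find pairs that satisfy the required inequalities strictly.

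*Step 1: operations common to both rules.* By (R2)–(R4), repeating a unit feature $v$ gives the pair $(I-vv^\top,I-vv^\top)$ in the limit. Products of these give $(uu^\top,uu^\top)$ for every unit $u$.

Take $n+1$ equally spaced unit vectors on an arc of angle $\vartheta$ from $u$ to $v$. The product of their rank-one projections is $\cos^n(\vartheta/n)\,vu^\top$. Letting $n\to\infty$,

$$(vu^\top,vu^\top)\in\mathcal S_d\quad\text{for all unit }u,v. \tag{7}$$

This holds in every dimension at least two.

*Step 2: amplifying the advantage.* Let $u$ be the given unit error, and let $e_{\mathsf A},e_{\mathsf B}$ be its images under the given episode. Precede that episode by an $\varepsilon$-approximation of $uu^\top$. Its input is then $\lambda u+\xi$, with $\lambda=u^\top e$ and $|\xi|\le\varepsilon$.

For $|\lambda|\ge\sqrt\varepsilon$, homogeneity and continuity at $u$ show that the outputs are uniformly close to $\lambda e_{\mathsf A}$ and $\lambda e_{\mathsf B}$. For $|\lambda|<\sqrt\varepsilon$, all these vectors are small. Thus $(e_{\mathsf A}u^\top,e_{\mathsf B}u^\top)\in\mathcal S_d$.

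Since $P_{\mathsf A}\le1/100$, we have $e_{\mathsf A}\ne0$. Using (7), multiply on the left by $ue_{\mathsf A}^\top/|e_{\mathsf A}|$. This gives $(a_0uu^\top,b_0uu^\top)$ with $a_0^2=1-P_{\mathsf A}$ and $b_0^2\le1-P_{\mathsf B}$. Raising it to the power $2\lceil1/P_{\mathsf B}\rceil$ yields

$$(a\,uu^\top,b\,uu^\top)\in\mathcal S_d,\qquad1-2/R\le a\le1,\qquad0\le b<1/2. \tag{8}$$

Since $1-a^{2j}\le4j/R$, this proves (a) and its progress bound.

*Step 3: reversing the advantage.* Put $n=\lfloor R/5\rfloor\ge0.19R$ and $\omega=\pi/(2n)$. In a fixed plane of $\mathbb R^{d+1}$, let $(u_i,z_i)$ be an orthonormal frame rotated by the angle $i\omega$. Embed (8) in $z_i^\perp$, sending $u$ to $u_i$. By (R3),

$$(X_i,Y_i)=(z_iz_i^\top+a\,u_iu_i^\top,\ z_iz_i^\top+b\,u_iu_i^\top)\in\mathcal S_{d+1}.$$

These matrices preserve the plane. On it, each $X_i$ is within $2/R$ of the identity. Since $z_n\perp z_0$, the number $a'=z_n^\top X_n\cdots X_1z_0$ satisfies $|a'|\le2n/R\le2/5$.

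Now put $f_0=z_0$, $f_i=Y_if_{i-1}$ and $x_i=u_i^\top f_{i-1}$. Then $|x_1|\le\omega$ and $|x_{i+1}|\le b|x_i|+\omega$, so $|x_i|\le2\omega$. Also

$$|f_i|^2\ge(z_i^\top f_i)^2=|f_{i-1}|^2-x_i^2.$$

Hence $b'=z_n^\top f_n$ satisfies $b'^2\ge1-4n\omega^2\ge1-52/R$.

Multiply the product of the pairs $(X_i,Y_i)$ by $z_0z_0^\top$ on the right and by $z_0z_n^\top$ on the left. This gives $(a'z_0z_0^\top,b'z_0z_0^\top)\in\mathcal S_{d+1}$. Here $|a'|<1/2$ and $1-b'^{2j}\le52j/R$. Halving a unit error requires progress $3/4$, so (b) follows. ∎

## C Lower bound for uniform replay

### C.1 A family of features

We want to move the agent a long way while it hardly disagrees with its buffer. Each move must be a combination of stored features, yet orthogonal to almost all of them.

The next lemma provides such moves. It is inspired by the factorization of the triangular all-ones matrix through $(1-z)^{-1/2}$ (see Fichtenberger et al., 2023). That factorization carries a logarithm, which the exponent $1/3$ avoids here.

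**Lemma 5.** *There is a universal square-summable sequence $(c_k)_{k\ge0}$ with the following property. For every $n$ there are vectors $v_j,\xi_j,\zeta_j\in\mathbb R^n$, $1\le j\le n$, such that:*

1. *$|\xi_j|,|\zeta_j|\le1/2$ and $|\xi_j^\top v_j|,|\zeta_j^\top v_j|\le1$;*
2. *$\xi_i^\top v_j=0$ for $j>i$, and $\zeta_i^\top v_j=0$ for $j<i$;*
3. *$v_j=\sum_{i\le j}c_{j-i}\xi_i+\sum_{i\ge j}c_{i-j}\zeta_i$;*
4. *$|v_1+\dots+v_n|\ge n$.*

*Proof.* Consider the power series

$$U(z)=(1-z)^{-1/3},\qquad S=U+U^2,\qquad T=US=U^2+(1-z)^{-1}.$$

Write $U_k,S_k,T_k$ for their coefficients, taken to be zero for $k<0$. Since $U_k=O(k^{-2/3})$, we have $U\in H^2$ and $U^2,S\in H^1$. For these three functions, the Taylor coefficients are the Fourier coefficients of the boundary values. Integrals and $L^2$ norms below use normalized measure on the unit circle.

Define the $n\times n$ matrix $G_{jk}=T_{j-k}+T_{k-j}$. For $a\in\mathbb R^n$, put $a(z)=\sum_ja_jz^j$. On the circle $|\arg U^2|\le\pi/3$, so $2\operatorname{Re}U^2\ge|U|^2$. Therefore

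$$a^\top Ga=\Big(\sum_ja_j\Big)^2+|a|^2+\int2\operatorname{Re}(U^2)|a(z)|^2\ge\Big(\sum_ja_j\Big)^2+|a|^2+\|Ua\|_2^2. \tag{9}$$

Choose a basis $v_1,\dots,v_n$ with Gram matrix $G$. Property 4 follows from (9).

Let $\lambda=2\sqrt2\,\|U\|_2\ge2$, and define

$$\xi_i^\top v_j=S_{i-j}/\lambda,\qquad\zeta_i^\top v_j=S_{j-i}/\lambda,\qquad c_k=\lambda U_k.$$

Property 2 is immediate, and $S_0=2$ gives the second half of property 1.

Both $|\sum_ja_jS_{i-j}|$ and $|\sum_ja_jS_{j-i}|$ are at most

$$\int|S|\,|a(z)|\le\|U\|_2\big(|a|+\|Ua\|_2\big)\le\frac\lambda2\sqrt{a^\top Ga}.$$

Since $a^\top Ga=|\sum_ja_jv_j|^2$, this gives the first half of property 1.

Finally, the inner product of the right side of property 3 with $v_k$ is

$$\sum_{k\le i\le j}U_{j-i}S_{i-k}+\sum_{j\le i\le k}U_{i-j}S_{k-i}=T_{j-k}+T_{k-j}=v_j^\top v_k.\qquad∎$$

### C.2 Moving the agent at low cost

**Lemma 6.** *Suppose $D\ge C_0h$ for a sufficiently large universal $C_0$, and put $K=\lfloor D/4\rfloor$. There are features $|\psi_s|\le1/2$ and labels $y_s$, supported on $-N<s\le K$, and a trial path $g$ for memory size $N$ with cost at most $Ch/D$. The path equals $0$ for $t\le0$ and equals a unit vector $w$ for $t\ge K$.*

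*Proof.* **Case $\kappa N\le100$.** Here $N\le100h\le K$. Work in dimension one, and let $g$ rise linearly from $0$ to $1$ on $[0,K]$. Put $\psi_s=1/2$ and $y_s=g(s)/2$ for $-N<s\le K$.

The control $u_s=2/(\kappa K)$ on $[0,K]$ generates $g$, and $\|u\|^2=4/(\kappa K)$. The residuals are at most $N/(2K)$ in absolute value and vanish outside $[0,K+N]$. So $\|r\|^2\le\kappa N^2/(2K)$. The cost is at most $C/(\kappa K)\le Ch/D$.

**Case $\kappa N>100$.** Put $b=\lceil\sqrt{N/\kappa}\rceil$. Then $1\le\eta b^2\le4$, $b\le2h$ and $4b\le\min\{N,K\}$. Set

$$n=\Big\lfloor\frac{\min\{N,K\}}{2b}\Big\rfloor-1,\qquad J=\max\Big\{1,\Big\lfloor\frac K{2N}\Big\rfloor\Big\}.$$

These satisfy $1\le n\le\sqrt{\kappa N}$ and $Jn\ge K/(24b)$.

We first build one block from Lemma 5. For $1\le j\le n$, *move $j$* has velocity $v_j/b$ and occupies the time interval $[2bj,2bj+b)$. The path starts at zero and rests at all other times. Write $g_j=v_1+\dots+v_j$. The data are as follows.

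- The $b$ indices $s\in(2bj-b,2bj]$ have feature $\xi_j$ and label $\xi_j^\top g_j$.
- The $b$ indices with $s+N\in[2bj+b,2bj+2b)$ have feature $\zeta_j$ and label $0$.

Since $2b(n+1)\le N$, indices of the first kind lie in $(0,N)$ and those of the second kind lie in $(-N,0)$.

During move $j$, the buffer holds all copies of $\xi_i$ for $i\le j$ and all copies of $\zeta_i$ for $i\ge j$. Give each such copy the control $c_{|j-i|}/(\eta b^2)$. By property 3, this produces the velocity $v_j/b$. Each move contributes at most $2\sum_kc_k^2$ to $\|u\|^2$.

A copy of $\xi_j$ enters the buffer after all moves before $j$. By properties 1 and 2, its residual has absolute value at most one until move $j$ ends, and is zero afterwards. A copy of $\zeta_j$ has zero residual until move $j$ begins. Its residual then has absolute value at most one until it leaves, which happens before the next move. Thus each of the $2nb$ residuals is nonzero for at most $2b$ time units, and $\|r\|^2\le4n\eta b^2\le16n$.

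The block therefore has cost at most $Cn$ and displacement $|g_n|\ge n$. Let $w=g_n/|g_n|$. Multiply its path, labels and controls by $1/(J|g_n|)$, so that its displacement becomes $w/J$.

Place $J$ copies of the block at the shifts $2Ni$, for $0\le i<J$. In copy $i$, add $\psi_s^\top(iw/J)$ to the labels. Relative to its shift, a copy moves only during $(0,N)$, and its data are stored only during $(-N,2N)$. Hence the copies use disjoint indices, and no copy moves while the data of another are stored.

All moves and indices end by time $K$. The total cost is at most $J\cdot Cn/(Jn)^2\le Ch/D$. ∎

### C.3 Completion of the proof

*Proof of Theorem 1(b).* If $\rho$ is bounded by a universal constant, use a constant nonzero stream in dimension one, on which $\tau_N=\tau_M$.

Otherwise, $\rho-1\le(\kappa M)^2$ gives $\kappa M\ge1$, and hence $\kappa h^2\le2M$. It follows that $\rho-1\le2(D/h)^3$. We may therefore assume $D\ge C_0h$.

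Add two runs of $K$ transitions to the data of Lemma 6, both with feature $w/2$. The first occupies $(-N-K,-N]$ and has label $0$. The second occupies $(K,2K]$ and has label $1/2$. Start the labeled flows from $x=0$.

The trial path fits each run exactly for as long as it is in the size-$N$ buffer. So Lemma 4 gives

$$\mathcal L_N\le Ch/D.$$

The size-$M$ buffer contains both runs throughout $[2K,3K]$. Since $p^2+(p-1/2)^2\ge1/8$ for every real $p$,

$$\mathcal L_M\ge\frac{\kappa K^2}{8M}. \tag{10}$$

To obtain an episode without model mismatch, take $\phi_s=(\psi_s,-\varepsilon y_s)$ and the initial error $(0,1)$. For small $\varepsilon$ we have $|\phi_s|\le1$. Write $e=(\varepsilon x,z)$. For memory size $L$, equation (1) becomes

$$\dot x=-\frac\kappa L\sum(\psi_s^\top x-y_sz)\psi_s,\qquad\dot z=\varepsilon^2\frac\kappa L\sum(\psi_s^\top x-y_sz)y_s.$$

As $\varepsilon\to0$, $z$ tends to $1$ and $x$ tends to the labeled flow, uniformly in time. By (2), $P_L=2\varepsilon^2(\mathcal L_L+o(1))$. For small $\varepsilon$ we thus have $P_M>0$ and $P_M\ge RP_N$, where $R=c\rho\ge100$.

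Apply Theorem 2, and repeat either resulting episode with a period $T\ge M$ that includes the padding. Every interval of length $2T$ contains a full pass, so the fast agent has $\bar\tau\le2T$. The slow agent has $\tau\ge\lfloor R/100\rfloor T$, and this learning time is finite by part (a).

The dimension is at most $3$ in the first case of Lemma 6, and at most $n+2$ in the second. ∎

Blanks are not essential in Theorem 1(b). One may pad each period with at least $1/\kappa$ of them and then replace every blank by a unit vector in one new coordinate. That coordinate evolves independently and is at least halved in each period.

## D Prioritized replay

*Proof of Theorem 3.* We first check that the pER maps are well defined and continuous. For a fixed buffer, the vector field is continuous. Its norm is at most $\kappa$ times the distance to the subspace on which all stored errors vanish. That subspace therefore cannot be reached or left in finite time.

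Off the subspace, the field is a positive continuous multiple of $-\sum|\phi_s^\top e|^\beta(\phi_s^\top e)\phi_s$, which is locally Lipschitz and nonzero. Hence solutions are unique, and so they depend continuously on the initial error.

Along a pER solution $f$ with sampling probabilities $p_s(t)$, put $B(t)=\kappa\sum p_s(t)\phi_s\phi_s^\top$. Since $p_s\le1$, we have $B\preceq NH_N$. Since $p_s$ increases with $|\phi_s^\top f|$, Chebyshev's sum inequality gives $f^\top H_Nf\le f^\top Bf$. By Lemma 1, the progress of the two rules is within a factor $4N$.

If one rule halves every error in $j$ passes, the other therefore removes at least a fraction $3/(16N)$ of $|e|^2$ in every $j$ passes. This proves the upper bound.

For the lower bounds, take a unit error $u\in\mathbb R^2$ and the single feature $\varepsilon u$. ER makes progress $1-\exp(-2\kappa\varepsilon^2)$. Blanks have zero priority, so pER makes progress $1-\exp(-2\kappa N\varepsilon^2)$. For small $\varepsilon$, Theorem 2 applies with $R=N/2$. ∎

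## E Nonzero discount factor

*Proof of Theorem 4.* Let $e$ solve (3) and $f$ solve (1) from the same initial error, with progress $P^\gamma$ and $P^0$. Put

$$V_s=\phi_s^\top e,\qquad V'_s=\phi_{s+1}^\top e,\qquad Z_s=\phi_s^\top f.$$

We use the norm of Appendix A.2 and its inner product. With $F$ and $W$ defined from $e$,

$$\|V\|^2=\frac1N\int_0^NF(a)^2da,\qquad\|V'\|^2=\frac1N\int_0^NF(a-1)^2da,\qquad W\le\kappa\|V-\gamma V'\|^2.$$

By (5), $\|V'\|\le\|V\|+\sqrt{\kappa W}\le\|V\|+\kappa(\|V\|+\|V'\|)$. Since $\kappa\le(1-\gamma)/5$, this implies $\gamma\|V'\|\le\frac{1+\gamma}2\|V\|$. Consequently,

$$P^\gamma=2\langle V,V-\gamma V'\rangle\ge(1-\gamma)\|V\|^2,\qquad P^0=2\|Z\|^2.$$

Integrating the derivative of $|e-f|^2$, as in Lemma 1, gives

$$P^\gamma+P^0\le2\langle Z,2V-\gamma V'\rangle\le6\|Z\|\,\|V\|\le\sqrt{\frac{18P^\gamma P^0}{1-\gamma}}.$$

This proves the first claim. Together with Lemma 3, it shows that $P^\gamma_N$ and $P^\gamma_M$ are within a factor $C(1-\gamma)^{-2}\rho$. The upper bound on passes follows by iteration, as in Appendix D.

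For the lower bound with large $\rho$, use the episodes of Appendix C.3. Under (3), the fast agent removes a fraction at least $(1-\gamma)/24$ of $|e|^2$ in each pass. It therefore needs at most $C/(1-\gamma)$ passes.

By the last assertion of Theorem 2, the slow agent has a unit error with progress at most $1080j/((1-\gamma)R)$ after $j\le R/100$ passes. It therefore needs at least $c(1-\gamma)\rho$ passes.

For bounded $\rho$, a single nonzero feature in dimension one gives ratio one. ∎

## F Adaptive memory

*Proof of Theorem 5.* With a storage limit, aER is forgetful. On blanks, its buffer clears and its capacity falls to $k$. The capacity then alternates between $k$ and $2k$. Each check changes it by exactly $k$, so the phase of this alternation depends only on the time. At capacity $k$, the stored comparison value is irrelevant. This proves (R1). Properties (R2)–(R4) hold because the rule replays uniformly and its test only compares sums of absolute TD errors.

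Take the labeled data of Appendix C.3 for the sizes $N$ and $M-2k$, and shift their index range to begin at $2k+1$. For large $M$, the corresponding $D$ is at least $M/2$. The time interval used in (10) now ends by time $M$.

Let $u$ be a unit vector in a new coordinate. Give transitions $1$ and $k+1$ the feature $u/2$, with labels $0$ and $\sigma>0$ respectively. The remaining transitions up to index $2k$ are blank. While both new transitions are stored, $u^\top x$ increases strictly from $0$ toward $\sigma$.

The first check enlarges the buffer automatically. At each later check before step $M$, the tested sum is the error of transition $1$, which has strictly increased. So aER discards no transition of the episode through step $M$, and it gives each stored transition weight at least $1/M$. As in (10), its loss is at least $c\kappa M$.

By Lemma 4, the loss of ER with size $N$ is at most $Ch/M+\kappa\sigma^2$. Choose $\sigma$ so that the second term is at most $h/M$.

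Now pass to an episode without model mismatch, as in Appendix C.3. The comparisons used above are strict, so they persist for small $\varepsilon$. We obtain a progress ratio of at least $c\kappa M^2/h$ on an open set of initial errors.

The aER map is linear on each of finitely many sets defined by linear inequalities. It is therefore continuous on a dense open set. Choose a point of continuity in our open set and normalize it using (R2). Theorem 2(b), with $\mathsf A=$ ER and $\mathsf B=$ aER, gives the result. ∎
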